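# THE CONTINUOUS-TIME LIMIT OF MAXIMUM ENTROPY MARTINGALES INFERRED FROM OPTION PRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply the principle of maximum entropy to the whole price path of one asset. The path is a martingale with $n$ trading dates per unit of time. It must reproduce finitely many European call prices, at any number of maturities, which satisfy an interiority constraint qualification. For the uniform prior, and for a gamma discretization of the Black–Scholes prior, we prove that the maximum entropy solution (MES) converges in law, as $n\to\infty$, to a local volatility model obtained from a logarithmic diffusion equation. No bound or extra penalty is imposed on the volatility. For the uniform prior, the distribution at the last maturity collapses onto the strikes and the endpoints of the price range. If that range is unbounded, the limit is moreover a strict local martingale, whose loss of mean is the price of the highest-strike call at the last maturity.

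**Key words.** European options, maximum entropy, martingale, local volatility, logarithmic diffusion, Lagrangian duality

**AMS subject classifications.** 91G20, 60F17, 49L25, 90C25

## 1. Introduction

Buchen and Kelly [9] proposed to infer the risk-neutral distribution of an asset by maximizing entropy subject to the observed call prices. Borwein, Choksi, and Maréchal [8] made this procedure rigorous. They identified its constraint qualification (CQ) and showed that, for a uniform prior, the MES is a continuous, piecewise exponential density.

Hedging and the pricing of path-dependent claims require a martingale law for the whole path. The same principle selects such a law once the trading dates are fixed. Since that choice is arbitrary, one needs to know what happens when the dates become dense. Avellaneda et al. [2] considered this limit for trees. They then replaced it by a control problem with a convex penalty and prescribed bounds on the volatility. Here we determine the limit of the entropy maximizers themselves.

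**The dynamic option-maximum entropy problem.** Let $I=(0,K)$ with $0<K\le\infty$, and let $x_0\in I$ be the spot price. Interest rates are zero. The maturities $T_1<\dots<T_L=T$ are positive integers, and $T_0=0$. For each $l$ we are given a finite, possibly empty, set of strikes $\mathcal K_l\subset I$ and call prices $d_{l,k}$, $k\in\mathcal K_l$. These form a vector $\mathbf d\in\mathbb R^m$.

Put $\varepsilon=1/n$, $N=nT$, and $t_i=i\varepsilon$. Let $X_1,\dots,X_N$ be the coordinates on $I^N$, and let $X_0=x_0$. Over probability densities $p$ on $I^N$, consider

$$
(\mathcal P_n)\quad\left\{\begin{array}{ll}
\text{minimize}&\displaystyle\int p\log(p/q_n)\\[2mm]
\text{s.t.}&(X_i)\text{ is a martingale under }p,\\[1mm]
&E(X_{nT_l}-k)^+=d_{l,k}\quad(k\in\mathcal K_l,\ 1\le l\le L).
\end{array}\right.
$$

We treat two priors.

- **(U)** The uniform prior $q_n\equiv1$. For $N=1$ this is the problem of [8].
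- **(BS)** $K=\infty$, and under $q_n$ the ratios $X_{i+1}/X_i$ are independent gamma variables with mean $1$ and variance $\sigma_0^2\varepsilon$. This discretizes the Black–Scholes model with volatility $\sigma_0>0$.

Let $\mathcal A\subset\mathbb R^m$ be the convex set of price vectors $(E(M_l-k)^+)_{l,k}$ of $I$-valued martingales $M_0=x_0,M_1,\dots,M_L$. Our only assumption on the data is

$$
(\mathrm{CQ})\qquad \mathbf d\in\operatorname{int}\mathcal A .
$$

For one maturity this is the polyhedral condition of [8].

**Dynamic programming approach.** We dualize the finitely many price constraints and handle the martingale constraint by backward induction. Under the CQ we obtain the following.

- For both priors, the MES converges in law to a diffusion. So does every feasible sequence whose entropy is within $o(n)$ of the optimum (Theorem 1).
- The local variance of the limit is $1/u$. In case (U), $u$ solves $u_\tau=\frac12(\log u)_{xx}$, where $\tau$ is the time to the next maturity. Case (BS) adds the source term $-1/x^2$.
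- In case (U) the asset ends at a strike or at an endpoint of $I$. Call prices at maturity $T$ converge to the linear interpolation of the quotes. If $K=\infty$, the whole price of the highest-strike call becomes a bubble (Corollary 1).
- In case (BS), if all quotes exceed their Black–Scholes prices, then at some maturity the limit distribution vanishes near one of the strikes (Corollary 2).

In continuous time, entropy per step becomes Gantert's specific relative entropy [12]. Aldous [1] asked for the maximum entropy win-probability martingale and formally derived the equation (6) below with $\kappa=0$. That problem, which has no option constraints, was solved in continuous time in [3], [13]. Benamou et al. [5], [6] discretize calibration problems by means of entropy, and [5] proves a convergence result in which the entropy is accompanied by a running cost. Continuous-time calibration to finitely many prices is studied in [10], and scaling limits of martingale entropies on grids in [21], [22]. For a fixed small number of dates, see [14], [17]. To our knowledge, neither the convergence for the unpenalized problem $(\mathcal P_n)$ nor the collapse onto the strikes has been proved before.

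We borrow the passage from calls to puts from [8, section 6], and the treatment of monotone schemes from Barles and Souganidis [4]. Berman [7] obtained a related parabolic limit for the Sinkhorn iteration. Solutions of the logarithmic diffusion equation with measure data are known (see [18], [19]); here they come out of the scheme itself.

Section 3 states the results. Section 4 analyzes the value function, section 5 proves duality, and section 6 passes to the limit in the paths.

A one-option example shows the size of the effect. In case (U) take $K=\infty$, $T=x_0=1$, and one call with strike $1$ and price $e^{-1}$. For $n=1$ the MES is $e^{-x}$, and the call with strike $k$ costs $e^{-k}$. As $n\to\infty$, the terminal law tends to $e^{-1}\delta_0+(1-e^{-1})\delta_1$, and the price of every call with $k\ge1$ tends to $e^{-1}$.

## 2. Preliminaries

Set $(\kappa,\gamma)=(0,0)$ in case (U) and $(\kappa,\gamma)=(1,\sigma_0^{-2})$ in case (BS). With $x/\infty=0$, define

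$$
\rho(x)=x(1-x/K),\qquad b=-\log\rho,\qquad \alpha(t)=\gamma+(1-\kappa)(T-t).
$$

Then $|\rho'|\le1$, $\rho\le\min(x,K-x)\le2\rho$, and $b''\ge1/(2\rho^2)$. We write $\omega(\tau)$ for any bound of the form $C\tau(1+|\log\tau|)$, and $\operatorname{conv}f$ for the largest convex minorant of $f$ on $I$. Relative entropy is denoted by $H(\cdot|\cdot)$, and $(\mathcal F_i)$ is the filtration of $(X_i)$.

Let $\mathcal M_n$ be the convex set of martingale densities for which the objective of $(\mathcal P_n)$ is finite. For $p\in\mathcal M_n$, let $\pi_i$ be the conditional density of $X_{i+1}$ given $\mathcal F_i$. Put

$$
\mathcal E(\pi)=\varepsilon\int\pi\log\pi-\kappa\varepsilon\int b\,\pi+\frac\varepsilon2\log(2\boldsymbol\pi\varepsilon),\qquad
\mathcal J_n(p)=E\Big[\gamma b(X_N)+\sum_{i<N}\mathcal E(\pi_i)\Big],\tag{1}
$$

where the bold $\boldsymbol\pi$ is the usual constant. A density $\pi$ on $I$ is *admissible* if the integrals present in $\mathcal E(\pi)$ converge absolutely.

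Up to a constant depending on $n$, $\mathcal J_n$ is $\varepsilon$ times the objective of $(\mathcal P_n)$. In case (U) this is the chain rule. In case (BS), finite relative entropy makes each $\log X_i$ integrable, since these variables have exponential moments under $q_n$. Moreover $E(X_{i+1}/X_i)=1$, so

$$
-E\log q_n=\sum_{i=1}^NE\log X_i-\frac\gamma\varepsilon E\log X_N+\text{const}.
$$

A density with mean $x$ satisfies $\int\pi\log\pi\ge-1-\log x$. Hence each $\mathcal E(\pi_i)$ is integrable when $p\in\mathcal M_n$.

For any $\varepsilon>0$ and any continuous $f$ with an affine minorant, define

$$
S_\varepsilon f(x)=\inf\Big\{\int f\pi+\mathcal E(\pi)\ \Big|\ \pi\text{ admissible with mean }x\Big\}.
$$

The operator $S_\varepsilon$ is monotone and commutes with the addition of affine functions. The function $S_\varepsilon f$ is convex. Jensen's inequality gives

$$
S_\varepsilon^j(F+g)\ge F+S^j_\varepsilon g\qquad\text{for convex }F.\tag{2}
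$$

For any martingale with integrable costs $\mathcal E(\pi_i)$, backward induction gives

$$
E\Big[f(X_{i+j})+\sum_{i\le i'<i+j}\mathcal E(\pi_{i'})\,\Big|\,\mathcal F_i\Big]\ge S^j_\varepsilon f(X_i).\tag{3}
$$

Next, $S_\varepsilon f-\frac\varepsilon2\log(2\boldsymbol\pi\varepsilon)$ is an infimum of linear functions of $(\varepsilon,f)$, and it is monotone in $f$. Its iterates are therefore concave in $\varepsilon$, which shows that

$$
\tau\longmapsto S^j_{\tau/j}f(x)-\tfrac\tau2\log\tau\quad\text{is concave.}\tag{4}
$$

This is a discrete counterpart of the Aronson–Bénilan inequality $u_\tau\le u/\tau$ (cf. [19]).

We use two standard results.

**(A)** Let $\Phi$ be smooth and concave with $0<\inf\Phi'\le\sup\Phi'<\infty$, and let $g$ be smooth. Consider $W_\tau=\Phi(W_{xx})+g(x)$ on a compact rectangle. A continuous viscosity subsolution that lies below a continuous supersolution on the parabolic boundary does so throughout [11, Theorem 8.2]. Continuous viscosity solutions are smooth in the interior ([20] and Schauder estimates).

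**(B)** Let $a(t,x)$ be bounded and Lipschitz, with $\inf a>0$. Let $Y^n$ be martingales on the dates $t_i$ of a compact time interval, with weakly convergent initial laws and increments $\Delta_i$. Suppose that, for every $\eta>0$,

$$
\sum_iE\big[|\Delta_i|1_{|\Delta_i|>\eta}\big]\to0,\qquad
\sum_iE\big|E[\min(\Delta_i^2,1)\mid\mathcal F_i]-\varepsilon a(t_i,Y^n_i)\big|\to0.\tag{5}
$$

Then the linear interpolations converge in law to the driftless diffusion with variance $a$ and the limiting initial law. This is a special case of [15, Theorem IX.3.21].

## 3. Convergence results

PROPOSITION 1. *Let $F$ be convex on $I$ with $F-ab$ bounded, where $a\ge0$ in case (U) and $a=\gamma$ in case (BS). There is exactly one smooth function $W=W[F]$ on $(0,T+1)\times I$ such that*

$$
W_{xx}>0,\qquad W_\tau=\tfrac12\log W_{xx}-\kappa b,\tag{6}
$$

$$
|W(\tau,x)-F(x)-(1-\kappa)\tau b(x)|\le\omega(\tau).\tag{7}
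$$

*If $F$ is affine on $[x-\delta,x+\delta]$ and $0<\delta\le\rho(x)/2$, then $W_{xx}(\tau,x)\le C\tau/\delta^2$, with $C$ absolute.*

For $\boldsymbol\lambda\in\mathbb R^m$, form the bounded payoffs $\varphi_l(x)=\sum_{k\in\mathcal K_l}\lambda_{l,k}(k-x)^+$. Starting from $w(T,\cdot)=\gamma b$, define for $l=L,\dots,1$

$$
F_l=\operatorname{conv}\big(w(T_l,\cdot)+\varphi_l\big),\qquad
w(t,\cdot)=W[F_l](T_l-t,\cdot)\quad(T_{l-1}\le t<T_l).\tag{8}
$$

By induction $w-\alpha(t)b$ is bounded, so Proposition 1 applies at each stage. By put–call parity the quoted put prices are $d_{l,k}-x_0+k$. The dual function is

$$
D(\boldsymbol\lambda)=w(0,x_0)-\sum_{l,k}\lambda_{l,k}(d_{l,k}-x_0+k).\tag{9}
$$

THEOREM 1. *Consider the prior (U) or (BS), and assume the CQ.*

(i) *For large $n$, $(\mathcal P_n)$ has a unique solution. The function $D$ attains its maximum, and the optimal value of $\mathcal J_n$ converges to $\max D$.*

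(ii) *Let $\boldsymbol\lambda$ be any maximizer of $D$, and put $\sigma=w_{xx}^{-1/2}$. With $Z$ a Brownian motion, the equation*

$$
dX(t)=\sigma(t,X(t))\,dZ(t),\qquad X(0)=x_0,
$$

*has a unique continuous solution on $[0,T]$ with values in $I$ for $t<T$. It is a martingale on $[0,T)$. It is a martingale on $[0,T]$ in case (BS) or when $K<\infty$.*

(iii) *Almost surely, $X(T_l)$ lies in no open interval on which $F_l$ is affine.*

(iv) *Let $p_n$ be feasible for $(\mathcal P_n)$, with objective within $o(n)$ of the minimum. Then the linear interpolation of $(X_i)$ under $p_n$ converges in law in $C[0,T]$ to $X$.*

Puts have bounded payoffs, so $X$ reproduces every quoted put price. It reproduces the call prices at each maturity up to which it is a martingale. By (iv), its law does not depend on the choice of maximizer.

Let $\bar C$ be the piecewise linear function through $(0,x_0)$, the points $(k,d_{L,k})$, and, if $K<\infty$, the point $(K,0)$. Extend it with slope $-1$ to the left of $0$ and with slope $0$ to the right of the last node.

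COROLLARY 1. *In case (U), under the CQ, the law of $X(T)$ is the atomic measure $\bar C''$, and $E_{p_n}(X_N-k)^+\to\bar C(k)$ for every $k$. If $K=\infty$ and $k^*$ is the largest strike at maturity $T$, then $EX(T)=x_0-d_{L,k^*}<x_0$.*

Call prices are convex and nonincreasing in the strike. Thus $\bar C$ dominates every call price function consistent with the quotes. For $L=1$ and $K=\infty$, the atoms of $X(T)$ and the lost mean are exactly the coordinates $\boldsymbol\xi$ used to describe the CQ in the proof of [8, Proposition 2].

COROLLARY 2. *In case (BS), under the CQ, suppose that $m\ge1$ and that every quote is strictly above its Black–Scholes price with volatility $\sigma_0$. Then, for some $l$ and some $k\in\mathcal K_l$, $X(T_l)$ almost surely avoids a neighborhood of $k$.*

## 4. The value function

We begin with bounds that do not deteriorate with the number of steps.

LEMMA 1. *Let $\tau=j\varepsilon\le T+1$ and $s=\kappa\min(\tau,1)$. Let $F$ be finite and convex on $I$, with $F\ge\gamma b-A$ in case (BS). Then*

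$$
S^j_\varepsilon(s\gamma b)\ge\big(s\gamma+(1-\kappa)\tau\big)b-\omega(\tau),\tag{10}
$$

$$
S^j_\varepsilon F\ge F+(1-\kappa)\tau b-s(F-\gamma b+A)-\omega(\tau),\tag{11}
$$

*and, for $0<\delta\le\rho(x)/2$,*

$$
S^j_\varepsilon F(x)\le\frac{F(x-\delta)+F(x+\delta)}2+\tau\log\frac{\sqrt\tau\,\rho(x)^\kappa}{\delta}+C_0\tau.\tag{12}
$$

*Here $C_0$ is absolute, and the constant in $\omega$ depends only on $T$ and $\gamma$.*

*Proof.* Let $c\ge0$ be such that $c'=c+(1-\kappa)\varepsilon>0$, and put $\nu=c'/\varepsilon$. For $\pi$ with mean $x$,

$$
-c\int\pi\log y+\mathcal E(\pi)-\frac\varepsilon2\log(2\boldsymbol\pi\varepsilon)
=\varepsilon\int\pi\log\frac{\pi(y)}{y^{\nu-1}e^{-\nu(y/x-1)}}
\ge-\varepsilon\log\big(x^\nu\Gamma(\nu)e^\nu\nu^{-\nu}\big).
$$

Stirling's bound $\Gamma(\nu)e^\nu\nu^{-\nu}\le\sqrt{2\boldsymbol\pi/\nu}\,e^{1/(12\nu)}$ yields

$$
S_\varepsilon(-c\log)(x)\ge-c'\log x+\frac\varepsilon2\log c'-\frac{\varepsilon^2}{12c'}.
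$$

In case (BS), iterating with $c=s\gamma$ gives (10). In case (U), iterating from $c=0$ gives

$$
S^j_\varepsilon0\ge-\tau\log x+\frac12\int_0^\tau\log t\,dt-\frac\tau{12}.
$$

If $K<\infty$, the same holds with $K-x$ in place of $x$, and (10) follows. For (11), apply (2) and (10) to the inequality $F\ge(1-s)F+s\gamma b-sA$.

For (12), let $U_i$ be independent and uniform on $[-1,1]$, and set

$$
\zeta_0=0,\qquad\zeta_{i+1}=\zeta_i+\frac{(1-\zeta_i^2)U_i}{4\sqrt j}\qquad(i<j).
$$

At each step, $1+\zeta_i$ and $1-\zeta_i$ are multiplied by factors $1+z$, with $z$ conditionally centered and $|z|\le1/(2\sqrt j)$. So $\zeta$ is a martingale in $(-1,1)$. Since $\log(1+z)\ge z-z^2$, we have $E\log(1-\zeta_i^2)\ge-1/2$. The joint density $p_\zeta$ therefore satisfies

$$
\int p_\zeta\log p_\zeta\le j\big(\log(2\sqrt j)+\tfrac12\big).\tag{13}
$$

Now apply (3) to $x+\delta\zeta_i$. On $[x-\delta,x+\delta]$, bound $F$ by its chord and $\rho$ by $2\rho(x)$. □

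Suppose that $F$ is as in Proposition 1, and take $\delta=\min(\tau,1)\rho(x)/2$. The second difference $F(x-\delta)+F(x+\delta)-2F(x)$ is convex in $\delta$, vanishes at $0$, and is bounded at $\delta=\rho(x)/2$. It is therefore $O(\tau)$. Consequently,

$$
\text{the right sides of (11) and (12) are within }\omega(\tau)\text{ of }F+(1-\kappa)\tau b.\tag{14}
$$

The next lemma is Laplace's method for one step.

LEMMA 2. *Let $x$ and $u$ range over compact subsets of $I$ and $(0,\infty)$. Let $B:I\to[0,\infty)$ be measurable and satisfy, with fixed positive constants,*

$$
|B(y)-\tfrac u2(y-x)^2|\le C|y-x|^3\ \ (|y-x|\le r),\qquad
B(y)\ge c\min\big((y-x)^2,|y-x|\big),\qquad \kappa b\le C(1+B).
$$

*Let $G$ be the density proportional to $e^{\kappa b-B/\varepsilon}$. For admissible $\pi$ with mean $x$, put $H=H(\pi|G)$. Then, for each small fixed $\eta>0$ and uniformly as $\varepsilon\to0$,*

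$$
\int B\pi+\mathcal E(\pi)=\varepsilon H+\varepsilon\big(\tfrac12\log u-\kappa b(x)\big)+o(\varepsilon),\tag{15}
$$

$$
\int_{|y-x|>\eta}B\pi\le2\varepsilon H+o(\varepsilon),\tag{16}
$$

$$
\Big|\int\min\big((y-x)^2,1\big)\pi-\frac\varepsilon u\Big|\le\frac{\varepsilon H}\eta+C\eta\varepsilon+o(\varepsilon).\tag{17}
$$

*Proof.* For small $\varepsilon$ we have $e^{\kappa b-B/\varepsilon}\le Ce^{-3B/(4\varepsilon)}$. With $y=x+\sqrt\varepsilon z$ we also have $B/\varepsilon\ge c\min(z^2,|z|)$. By dominated convergence, the normalizing integral of $G$ is $\sqrt{2\boldsymbol\pi\varepsilon/u}\,e^{\kappa b(x)}(1+o(1))$. This gives (15).

For the other two estimates use $\int g\pi\le H+\log\int e^gG$. If $g=1_{|y-x|>\eta}B/(2\varepsilon)$, the logarithm tends to $0$, which proves (16). If $g=\pm\eta\min((y-x)^2,1)/\varepsilon$ with $\eta$ small, then $|g|\le B/(2\varepsilon)$. The logarithm tends to $-\frac12\log(1\mp2\eta/u)=\pm\eta/u+O(\eta^2)$, which proves (17). □

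PROPOSITION 2. *Let $F$ be as in Proposition 1. Let $F^{(n)}$ be finite convex functions converging pointwise to $F$, with $F^{(n)}\ge\gamma b-A$ in case (BS). Then $S^j_{\tau/j}F^{(n)}(x)\to W[F](\tau,x)$ locally uniformly on $(0,T+1)\times I$ as $n,j\to\infty$.*

*Proof of Propositions 1 and 2.* By Lemma 1, the functions $S^j_{\tau/j}F^{(n)}(x)$ are locally uniformly bounded. They are convex in $x$ and satisfy (4), so they are locally equi-Lipschitz. Let $\overline W$ and $\underline W$ be their upper and lower limits as $n,j\to\infty$. Both are locally Lipschitz, and both satisfy (7) by (14).

*Step 1: viscosity inequalities.* Let $\psi$ be smooth. We claim the following at a point of local contact.

- (a) If $\psi$ touches $\overline W$ from above, then $\psi_{xx}>0$ and $\psi_\tau\le\frac12\log\psi_{xx}-\kappa b$.
- (b) If $\psi$ touches $\underline W$ from below and $\psi_{xx}>0$, then $\psi_\tau\ge\frac12\log\psi_{xx}-\kappa b$.

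We may assume that the contact, at $(\tau_*,x_*)$, is strict. Take a sequence $(n,j_*)$ realizing the relevant limit there, and let $\varepsilon=\tau_*/j_*$. In (a) maximize, and in (b) minimize, $S^j_\varepsilon F^{(n)}(x)-\psi(j\varepsilon,x)$ over the points $(j\varepsilon,x)$ of a small closed neighborhood. By equicontinuity, the extremal points converge to $(\tau_*,x_*)$.

Let $(j\varepsilon,x)$ be the extremal point and $e$ the extremal value. Put $g=S^{j-1}_\varepsilon F^{(n)}$ and $\chi=\psi((j-1)\varepsilon,\cdot)+e$. Then

$$
S_\varepsilon g(x)=\chi(x)+\varepsilon\psi_\tau(\tau_*,x_*)+o(\varepsilon).\tag{18}
$$

On a window $|y-x|\le r$ of fixed size, $g\le\chi$ in (a) and $g\ge\chi$ in (b).

In (a), test $S_\varepsilon g(x)$ with the Gaussian density of mean $x$ and variance $v\varepsilon$, conditioned on the window. With (18) this gives

$$
\psi_\tau\le\tfrac12(v\psi_{xx}-1-\log v)-\kappa b\qquad\text{for all }v>0.
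$$

Hence $\psi_{xx}>0$, and the choice $v=1/\psi_{xx}$ proves (a).

In (b), take $r$ so small that $\chi''$ has a fixed positive lower bound on the window. Let $\ell$ be the tangent to $\chi$ at $x$. In case (BS), (11) shows that $g\ge\gamma b-A'$ with a fixed $A'$. For either prior, (11) for one step and (18) then give

$$
g(x)\le S_\varepsilon g(x)+o(1)=\ell(x)+o(1).
$$

On the other hand, $g-\ell\ge cr^2$ at $x\pm r$. By convexity, $g(y)-\ell(y)\ge c'|y-x|$ outside the window. Define $B=\chi-\ell$ on the window and $B=g-\ell$ outside it. Then $g\ge\ell+B$, and Lemma 2 applies with $u=\chi''(x)$. By (15),

$$
S_\varepsilon g(x)\ge\chi(x)+\varepsilon\big(\tfrac12\log\chi''(x)-\kappa b(x)\big)+o(\varepsilon).
$$

Together with (18) this proves (b).

*Step 2: truncation.* Fix a compact rectangle and a bound $\Lambda$ for the Lipschitz constants in $\tau$. Choose $\Phi$ as in (A) with $\Phi(z)=\frac12\log z$ whenever $|\frac12\log z|\le\Lambda+\max|b|+1$. Touching functions have $|\psi_\tau|\le\Lambda$. Hence a function satisfying (a) is a viscosity subsolution of $W_\tau=\Phi(W_{xx})-\kappa b$, and one satisfying (b) is a supersolution. Indeed, if $\psi_{xx}$ is outside the range on which $\Phi=\frac12\log$, then either the required inequality follows from the monotonicity of $\Phi$, or the contact is excluded by (a) or (b).

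*Step 3: comparison.* For small $\eta,\eta'>0$ put

$$
V(\tau,x)=(1+\eta)\,\underline W\Big(\frac{\tau+\eta}{1+\eta},x\Big)+\frac\tau2\log(1+\eta)+\eta x+\eta'.
$$

This function also satisfies (b). By (7),

$$
V-\overline W\ge\eta\big((a+1-\kappa)b(x)+x-C\big)+\eta'-\omega(\tau)-\omega\Big(\frac{\tau+\eta}{1+\eta}\Big).
$$

Since $a+1-\kappa>0$, the function $(a+1-\kappa)b+x$ is bounded below and tends to $+\infty$ at both ends of $I$. We can thus choose $\eta'$, tending to $0$ with $\eta$, so that $V\ge\overline W$ at $\tau=\eta$. The same inequality holds near both ends of $I$ for all $\tau\ge\eta$. By Step 2 and (A), it holds everywhere for $\tau\ge\eta$. Letting $\eta\to0$ gives $\overline W=\underline W=:W$.

The convergence is locally uniform by equicontinuity. By (A), $W$ is smooth, and (a) and (b) give (6). Taking $F^{(n)}=F$ proves existence. The same comparison, applied to two solutions of (6) and (7), proves uniqueness.

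*Step 4: affine pieces.* Let $F$ be affine on $[x-\delta,x+\delta]$, and put $v(\tau)=W(\tau,x)-F(x)-\frac\tau2\log\tau$. By (4) and (7), $v$ is concave and $v(0+)=0$. With (12),

$$
v'(\tau)\le\frac{v(\tau)}\tau\le\log\frac{\rho(x)^\kappa}\delta+C_0.
$$

Substituting this in (6) gives $W_{xx}\le C\tau/\delta^2$. □

Now fix $\boldsymbol\lambda$. The discrete value functions are

$$
w^n_N=\gamma b,\qquad w^n_i=S_\varepsilon f^n_{i+1},\qquad
f^n_i=\begin{cases}w^n_i+\varphi_l&\text{if }i=nT_l,\\ w_i^n&\text{otherwise.}\end{cases}
$$

By monotonicity, $|w^n_i-S_\varepsilon^{N-i}(\gamma b)|\le\sum_l\|\varphi_l\|_\infty$. Lemma 1 therefore gives a constant $A$, independent of $n$ and $i$, with

$$
|w^n_i-\alpha(t_i)b|\le A,\qquad|f^n_i-\alpha(t_i)b|\le A.\tag{19}
$$

LEMMA 3. *For each $l$, $\operatorname{conv}f^n_{nT_l}\to F_l$ locally uniformly on $I$. Moreover, $w^n_i(x)-w(t_i,x)\to0$ uniformly for $(t_i,x)$ in compact subsets of $[T_{l-1},T_l)\times I$.*

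*Proof.* We use backward induction on $l$. Write $f_n=f^n_{nT_l}$ and $f=w(T_l,\cdot)+\varphi_l$. If $l=L$, then $f_n=f$. If $l<L$, then $f_n\to f$ locally uniformly and $\alpha(T_l)>0$.

Let $\ell\le f$ be affine and let $\eta>0$. We claim that $\ell(x)-\eta(1+x)\le f_n(x)$ on $I$ for large $n$. This is clear if $l=L$. If $l<L$, note that $\ell$ is bounded above on $I$. The claim then follows from (19) outside a fixed compact set, and from uniform convergence on that set. Hence $\liminf\operatorname{conv}f_n\ge F_l$.

By (11) for one step, $S_\varepsilon f_n\ge\operatorname{conv}f_n-o(1)$ pointwise. Conversely, $F_l(x)$ is approached by averages of $f$ over two-point laws with mean $x$. Smoothing such a law gives a bounded density $\pi$ with mean $x$, compact support in $I$, and $\int f\pi\le F_l(x)+\eta$. Then

$$
\operatorname{conv}f_n(x)\le\int f_n\pi,\qquad S_\varepsilon f_n(x)\le\int f_n\pi+\mathcal E(\pi),
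$$

and both right sides tend to $\int f\pi$. So the convex functions $\operatorname{conv}f_n$ and $S_\varepsilon f_n$ converge to $F_l$ pointwise, and hence locally uniformly. Apply Proposition 2 with $F^{(n)}=S_\varepsilon f_n$. □

## 5. Duality

In case (BS) we assume from now on that $\varepsilon<\gamma$. Fix $\boldsymbol\lambda$, $n$, and $i$, and consider the densities proportional to

$$
\rho(y)^{-\kappa}\exp\big((\beta y-f^n_{i+1}(y))/\varepsilon\big).
$$

By (19), this expression is comparable to $\rho(y)^\nu e^{\beta y/\varepsilon}$ for some $\nu>-1$. It is integrable for all real $\beta$ if $K<\infty$, and exactly for $\beta<0$ if $K=\infty$. In either case the mean increases continuously through all of $I$ as $\beta$ varies.

Let $\pi^{\boldsymbol\lambda}_{i,x}$ be the member with mean $x$. Every admissible $\pi$ with mean $x$ satisfies

$$
\int f^n_{i+1}\pi+\mathcal E(\pi)=w^n_i(x)+\varepsilon H(\pi|\pi^{\boldsymbol\lambda}_{i,x}).\tag{20}
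$$

Let $p^{\boldsymbol\lambda}$ be the density of the Markov martingale with these transitions. Both $\int(f^n_{i+1}-\kappa\varepsilon b)\pi$ and $\int\pi\log\pi$ are at least $-C(1+x)$. Forward induction in (20) shows that both are integrable under $p^{\boldsymbol\lambda}$, so $p^{\boldsymbol\lambda}\in\mathcal M_n$.

For any $p\in\mathcal M_n$, the variables $w^n_i(X_i)$ are integrable, by (19) and backward induction in (20). Define $D_n$ by (9) with $w^n_0(x_0)$ in place of $w(0,x_0)$, and let $\mathbf d(p)$ be the vector of call prices under $p$. Summing (20) gives

$$
\mathcal J_n(p)+\langle\boldsymbol\lambda,\mathbf d(p)-\mathbf d\rangle-D_n(\boldsymbol\lambda)
=\varepsilon E\sum_{i<N}H(\pi_i|\pi^{\boldsymbol\lambda}_{i,X_i})=\varepsilon H(p|p^{\boldsymbol\lambda}).\tag{21}
$$

*Proof of Theorem 1(i).* The function $\mathcal V_n(\mathbf z)=\inf\{\mathcal J_n(p)\mid p\in\mathcal M_n,\ \mathbf d(p)=\mathbf z\}$ is convex. By (21),

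$$
D_n(\boldsymbol\lambda)=\inf_{\mathbf z}\{\mathcal V_n(\mathbf z)+\langle\boldsymbol\lambda,\mathbf z-\mathbf d\rangle\}.
$$

In particular, $D_n$ is concave and $\mathcal V_n\ge D_n(\mathbf 0)>-\infty$.

By the CQ, $\mathbf d$ is interior to the convex hull of the price vectors of finitely many martingales $M$. For each of them, take an independent chain $\zeta$ as in Lemma 1, with $j=N$, and set

$$
X_i=(1-\eta)M_l+\eta\big(x_0+\tfrac12\rho(x_0)\zeta_i\big)\qquad(T_{l-1}<t_i\le T_l).
$$

This is a martingale in $I$, and its call prices are within $2\eta x_0$ of those of $M$. Its density is a mixture of translates of the density of $\frac\eta2\rho(x_0)\zeta$. Also $X_i\ge\eta x_0/2$ and $E\log X_i\le\log x_0$. By convexity of the entropy and (13), its cost $\mathcal J_n$ is bounded above uniformly in $n$.

Fixing a small $\eta$, we obtain $\mathcal V_n\le C$ on a ball about $\mathbf d$, where neither $C$ nor the ball depends on $n$. Thus $D_n(\boldsymbol\lambda)\le C-c|\boldsymbol\lambda|$. Furthermore, $\mathcal V_n$ has a subgradient $-\boldsymbol\lambda_n$ at $\mathbf d$, so that

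$$
\mathcal V_n(\mathbf d)=D_n(\boldsymbol\lambda_n)=\max D_n.
$$

By (21), a minimizing sequence for $(\mathcal P_n)$ converges to $p^{\boldsymbol\lambda_n}$ in relative entropy, and hence in $L^1$. So the martingale $p^{\boldsymbol\lambda_n}$ has the quoted put prices and is feasible. By (21) it is the unique minimizer.

Finally, $D_n\to D$ pointwise by Lemma 3, and locally uniformly by concavity. The uniform coercivity shows that $D$ has a maximizer and that $\max D_n\to\max D$. □

## 6. The limit process

*Proof of Theorem 1(ii) and (iii).* On each $[T_{l-1},T_l)\times I$ the coefficient $\sigma$ is smooth. From any starting point in $I$ there is thus a unique solution up to $T_l$ or the exit time from $I$.

The function $v=w-\alpha(t)b$ is bounded. Put $y=\sigma^2/\rho^2$. By (6) and Itô's formula, the drift of $v(t,X(t))$ is

$$
\tfrac12(1+\log y)-\tfrac12\alpha(t)\sigma^2b''\le\tfrac12(1+\log y)-\tfrac14\alpha(t)y.
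$$

Fix $t_*\le T$ with $\alpha(t_*)>0$. Before $t_*$, the drift is at most $C-cy$. Localizing on each interval between maturities, we find that the conditional expectation of $\int y\,dt$ is bounded by a constant. Here the integral runs from any stopping time to the earliest of $t_*$, the next maturity, and the exit time.

Since $\rho\le\min(x,K-x)$, the processes $\log X$ and, if $K<\infty$, $\log(K-X)$ have finite limits at the end of that range. So $X$ stays in $I$, and it extends continuously through every maturity up to $t_*$. The same bound says that $\int dX/X$ is a BMO martingale on $[0,t_*]$. The stochastic exponential of a continuous BMO martingale is uniformly integrable [16, Theorem 2.3], so $X$ is a martingale on $[0,t_*]$.

We may take any $t_*<T$, and $t_*=T$ in case (BS). In case (U), $X$ has a finite limit at $T$ because it is a nonnegative local martingale. If $K<\infty$, it is bounded, and hence a martingale on $[0,T]$. This proves (ii).

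A convergent continuous local martingale has finite quadratic variation, so $\int_0^T\sigma^2dt<\infty$ almost surely. Suppose that $X(T_l)$ lies in an open interval on which $F_l$ is affine. Proposition 1 then gives $\sigma^2(t,X(t))\ge c/(T_l-t)$ for $t$ just below $T_l$, which is not integrable. This proves (iii). □

*Proof of Theorem 1(iv).* Keep the maximizer $\boldsymbol\lambda$ fixed, and take expectations under $p_n$. By part (i) and (21),

$$
e_n:=\varepsilon E\sum_{i<N}H(\pi_i|\pi^{\boldsymbol\lambda}_{i,X_i})=\mathcal J_n(p_n)-D_n(\boldsymbol\lambda)\longrightarrow0.\tag{22}
$$

Assume inductively that the paths converge in law on $[0,T_{l-1}]$. Fix $0<\delta<1/2$, and put $i_0=nT_{l-1}$ and $i_1=\lceil n(T_l-\delta)\rceil$.

*Step 1: convergence on $[0,T_l-\delta]$.* Let $J\subset I$ be a compact interval. Let $\theta$ be the first $i\ge i_0$ with $X_i\notin J$, capped at $i_1$. For $i_0\le i<i_1$ and $x\in J$, set

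$$
B_{i,x}(y)=w(t_{i+1},y)-w(t_{i+1},x)-w_x(t_{i+1},x)(y-x).
$$

The function $w$ is smooth, $w_{xx}>0$, and $w-\alpha b$ is bounded. So Lemma 2 applies uniformly, with $u=w_{xx}(t_{i+1},x)$. Call the corresponding densities $G_{i,x}$, and put

$$
h_n=\varepsilon E\sum_{i_0\le i<\theta}H(\pi_i|G_{i,X_i}).
$$

By (15) and the equation $w_t+\frac12\log w_{xx}-\kappa b=0$,

$$
h_n=E\sum_{i_0\le i<\theta}\big[w(t_{i+1},X_{i+1})-w(t_i,X_i)+\mathcal E(\pi_i)\big]+o(1).
$$

In particular, $h_n$ is finite. With $w^n$ in place of $w$, the expectation on the right is at most $e_n$, by (20). The difference $w-w^n$ is bounded by a constant $C_1$, by (19), and it tends to $0$ locally uniformly, by Lemma 3. Telescoping, we obtain for every compact interval $J'$ with $J\subset J'\subset I$

$$
h_n\le o(1)+C_1P(\theta>i_0,\ X_\theta\notin J').
$$

Because $\alpha$ is bounded away from $0$ on the dates considered, $B_{i,x}(y)\to\infty$ uniformly as $y$ approaches either end of $I$. Choose $J'$, containing $J$ in its interior, so that $B_{i,x}\ge4C_1$ outside $J'$. By (16), the last term above is then at most $h_n/2+o(1)$. Hence $h_n\to0$.

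On $|y-x|>\eta$ we have $B_{i,x}(y)\ge c_\eta|y-x|$. So (16) gives the first condition in (5) for the sum over $i_0\le i<\theta$. Summing (17), and letting first $n\to\infty$ and then $\eta\to0$, gives the second condition with $a=\sigma^2$.

Extend $\sigma^2$ from $J$ to a coefficient $a$ as in (B). After $\theta$, continue the chain by Gaussian steps of variance $\varepsilon a$. By (B), the modified chain converges to the diffusion with variance $a$. For large $J$, that diffusion stays in the interior of $J$ with probability close to $1$, by part (ii). On this open set of paths the modification has no effect. The original chain therefore converges on $[T_{l-1},T_l-\delta]$.

The convergence is joint with that of the earlier path. Indeed, the conditions (5) persist when $p_n$ is reweighted by a bounded, positive, continuous function of the path on $[0,T_{l-1}]$.

*Step 2: the paths do not jump at $T_l$.* Put $Y=X_{nT_l}$, $\tau=T_l-t_{i_1}$, $s=\kappa\tau\le1/2$, and $\widehat F_n=\operatorname{conv}f^n_{nT_l}$. Define the nonnegative variables

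$$
Q_n=E[\widehat F_n(Y)\mid\mathcal F_{i_1}]-\widehat F_n(X_{i_1}),
$$

$$
R_n=E\Big[f^n_{nT_l}(Y)+\sum_{i_1\le i<nT_l}\mathcal E(\pi_i)\,\Big|\,\mathcal F_{i_1}\Big]-w^n_{i_1}(X_{i_1}).
$$

By (20) and (22), $ER_n\le e_n$. We have $f^n_{nT_l}\ge(1-s)\widehat F_n+s\gamma b-sA$. Using (3) and (10), we get

$$
(1-s)Q_n\le R_n+\Big[w^n_{i_1}-\widehat F_n-(1-\kappa)\tau b+s(\widehat F_n-\gamma b+A)+\omega(\tau)\Big](X_{i_1}).
$$

Lemma 3 and (7) now show that, for every compact $J\subset I$,

$$
\limsup_{n\to\infty}E\big[Q_n1_{X_{i_1}\in J}\big]\le\omega(\delta).\tag{23}
$$

Let $\Sigma$ be the closure of $I$ in $\mathbb R$, minus all open intervals on which $F_l$ is affine. By part (iii), $X(T_l)\in\Sigma$. Fix a small $\eta>0$, choose a finite $R$ with $P(X(T_l)\ge R)<\eta$, and let

$$
O=\{x\in\mathbb R\mid x<R,\ \operatorname{dist}(x,\Sigma)<\eta\}.
$$

This set is open. By Step 1 and the continuity of $X$,

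$$
\limsup_{\delta\to0}\limsup_{n\to\infty}P(X_{i_1}\notin O)\le\eta.\tag{24}
$$

Suppose that $x=X_{i_1}\in O$, and write $\mu=E[\,|Y-x|\mid\mathcal F_{i_1}]$. Since $Y$ has conditional mean $x$, the positive and negative parts of $Y-x$ each have conditional mean $\mu/2$. If $\min(x,K-x)\le3\eta$, it follows that $\mu\le6\eta$.

Otherwise $x$ lies in the compact set $J=\overline O\cap\{\min(x,K-x)\ge3\eta\}$. For $x\in J$, the function $F_l$ is not affine on $(x-2\eta,x+2\eta)$. Its second difference with step $2\eta$ thus has a positive minimum on $J$. Let $a_-\le a_0\le a_+$ be subgradients of $\widehat F_n$ at $x-2\eta$, $x$, and $x+2\eta$. By Lemma 3, $a_+-a_-\ge c_\eta>0$ for large $n$, uniformly on $J$. Convexity gives

$$
\widehat F_n(y)-\widehat F_n(x)-a_0(y-x)\ge(a_+-a_0)(y-x-2\eta)^++(a_0-a_-)(x-2\eta-y)^+.
$$

Taking conditional expectations, we find $Q_n\ge(a_+-a_-)(\mu/2-2\eta)$.

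In both cases, $\mu\le6\eta+2c_\eta^{-1}Q_n1_{x\in J}$. Doob's maximal inequality, (23), and (24) yield

$$
\limsup_{\delta\to0}\limsup_{n\to\infty}P\Big(\max_{i_1\le i\le nT_l}|X_i-X_{i_1}|>\sqrt\eta\Big)\le\eta+6\sqrt\eta.
$$

Since $\eta$ is arbitrary and $X$ is continuous, the convergence in Step 1 extends to $[0,T_l]$. This completes the induction. □

*Proof of Corollary 1.* Here $F_L=\operatorname{conv}\varphi_L$, and $\varphi_L$ is affine between consecutive nodes of $\bar C$. Replacing $F_L$ by its chord on such an interval leaves a convex minorant of $\varphi_L$. So $F_L$ is affine there. If $K=\infty$, then $F_L$ is bounded and hence nonincreasing. The same argument with a horizontal ray shows that it is constant beyond the last node.

By Theorem 1(iii), $X(T)$ is supported on the nodes. By Theorem 1(iv) and put–call parity,

$$
E_{p_n}(X_N-k)^+\longrightarrow x_0-k+E(k-X(T))^+.
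$$

The right side is piecewise linear in $k$, and its second derivative is the law of $X(T)$. It agrees with $\bar C$ at every node and has the same outer slopes, so it equals $\bar C$. When $K=\infty$, its value at $k^*$ gives $d_{L,k^*}=x_0-EX(T)$. This price is positive by the CQ. □

*Proof of Corollary 2.* For $\boldsymbol\lambda=\mathbf 0$ we have $w=\gamma b+\frac12(T-t)\log\gamma$, so that $\sigma(t,x)=\sigma_0x$. Theorem 1 with no quotes shows that $\mathbf d(q_n)$ tends to the vector $\mathbf d^{BS}$ of Black–Scholes prices. Since $\mathcal J_n(q_n)=D_n(\mathbf 0)$, (21) gives, for a maximizer $\boldsymbol\lambda$,

$$
0\le D(\boldsymbol\lambda)-D(\mathbf 0)\le\langle\boldsymbol\lambda,\mathbf d^{BS}-\mathbf d\rangle.
$$

If no multiplier were negative, this would force $\boldsymbol\lambda=\mathbf 0$, and $X$ would not reproduce the quotes. So some $\lambda_{l,k}<0$.

The function $w(T_l,\cdot)+\varphi_l$ then has a concave kink at $k$, where no convex minorant can touch it. Hence $F_l$ is affine near $k$, and Theorem 1(iii) applies. □

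## 7. Remark

Without quotes, the limit in case (U) is explicit. For $K=1$,

$$
W[0]=-\tau\log\frac{\sin\boldsymbol\pi x}{\boldsymbol\pi}+\frac12\int_0^\tau\log t\,dt,\qquad
\sigma(t,x)=\frac{\sin\boldsymbol\pi x}{\boldsymbol\pi\sqrt{T-t}}.
$$

This is the diffusion found in [3] in answer to Aldous's question. Theorem 1 identifies it as the limit of the discrete-time entropy maximizers on $(0,1)$. For $K=\infty$ one finds $\sigma=x/\sqrt{T-t}$ and $X(T)=0$.

The gamma form of the prior in case (BS) is used in an essential way. Under the martingale constraint, the leading part of its log-density telescopes into the terminal cost $\gamma b$. Log-normal steps do not have this property, and we make no claim about them. The proof is also confined to one asset, since it uses the fact that a bound on $W_\tau$ in (6) bounds the second derivative from both sides.
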